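# The Non-Expansive Fragment of Probabilistic Fuzzy First-Order Logic Has No Effective Syntax

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fuzzy description logic of *probably* is known to express, up to approximation, all formulae of probabilistic fuzzy first-order logic that are non-expansive wrt. behavioural distance. Whether approximation can be avoided was left open. We show that it cannot, and that no effective choice of further first-order definable operators helps. Already with one role and one atomic concept, no recursively enumerable set of non-expansive formulae expresses all non-expansive first-order properties. This holds over all models and over finite models. It persists if the enumerated formulae may use addition, multiplication, threshold tests and quantification over crisp sets. As in the known characterization, models may contain blocking states. We also prove the result for Markov chains with two crisp labels and no blocking states.

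## 1 Introduction

A specification of a state-based system should depend only on behaviour. For first-order specifications this requirement is undecidable. Van Benthem's theorem [1976] shows that it can nevertheless be enforced by a grammar: modal formulae are bisimulation-invariant, and every bisimulation-invariant first-order formula is equivalent to one of them. Modal logic is thus an *effective syntax* for the invariant fragment [Otto, 2006], also over finite models [Rosen, 1997].

For probabilistic systems, the corresponding requirement is non-expansiveness wrt. behavioural distance. Wild, Schröder, Pattinson and König [2019] show that every non-expansive formula of the probabilistic fuzzy first-order logic $\mathsf{FO}(\mathsf P)$ is a uniform limit of bounded-rank concepts of the description logic $\mathcal{ALC}(\mathsf P)$. They ask whether the limit can be dispensed with. For $\mathcal{ALC}(\mathsf P)$ itself, a product of two probabilities gives an easy counterexample (Example 3.2). This suggests only that some operators are missing. The substantial question is which logic captures the non-expansive fragment exactly.

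We show that there is no such logic with an effective translation into $\mathsf{FO}(\mathsf P)$. Given at least one role and one atomic concept, *every recursively enumerable set of non-expansive formulae misses some non-expansive $\mathsf{FO}(\mathsf P)$-definable property.* The missed property can be defined without $\exists$ and equality, and depends only on behaviour up to depth three. The enumerated formulae may even come from a monadic second-order extension with arithmetic. Approximation is therefore what makes an effective characterization possible at all.

Undecidability of non-expansiveness would not suffice for this result, as the classical case shows. We have to control all equivalent rewritings of a formula. To this end, we construct from an instance of Post's correspondence problem a formula $\varphi$ that is non-expansive iff the instance is unsolvable. A solution causes a violation between two models, *each of which contains only one half of the evidence that it is a solution*. For each of the two kinds of model separately, there is a decidable test for agreement of an arbitrary formula with $\varphi$. Any non-expansive formula that passes both tests certifies unsolvability. An effective syntax would supply such certificates for all unsolvable instances.

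Proofs not given in the main text are in the appendix.

**Related Work.** The closest results are the approximate characterization of Wild et al. [2019], its relational predecessor [Wild et al., 2018], and its coalgebraic generalization [Wild and Schröder, 2021]. The underlying distance goes back to Desharnais et al. [1999] and van Breugel and Worrell [2005]. Alechina and Gurevich [1997] proposed looking for a replacement syntax where a preservation theorem fails. Recent results on the success and failure of modal preservation theorems in the finite are due to van Benthem, ten Cate and Yang [2026]. Stolboushkin and Taitslin [1995] ruled out an effective syntax for finite database queries over a specially constructed domain. Undecidability of inequalities between iterated averages is known from graph densities [Hatami and Norin, 2011].

We borrow several standard ideas. Splitting a correspondence problem into two context-free halves goes back to Bar-Hillel, Perles and Shamir [1961]. We simulate addition using von Neumann's [1951] treatment of biased coins. That widely separated scales keep real arithmetic tame is familiar from model theory [Friedman and Miller, 2005].

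## 2 Fuzzy Probabilistic Logics and an Extension

We work with one atomic concept $A$ and one role $r$; larger signatures are covered in Section 7. A *model* consists of a set $\Delta$ of states, a map $A\colon\Delta\to[0,1]$, and for each state $a$ a function $r_a\colon\Delta\to[0,1]$ that is either a discrete probability distribution or zero. In the latter case, $a$ is *blocking*. The formulae of $\mathsf{FO}(\mathsf P)$ [Wild et al., 2019] are

$$\varphi::=q\mid A(x)\mid x=y\mid\varphi\ominus q\mid\neg\varphi\mid\varphi\sqcap\varphi\mid\exists x.\,\varphi\mid x\mathsf P\lceil y:\varphi\rceil ,$$

with $q\in\mathbb Q\cap[0,1]$. Equality is two-valued, $\ominus$ is truncated subtraction, $\neg$ is subtraction from $1$, $\sqcap$ is minimum, and $\exists$ is supremum. The dual $\sqcup$ of $\sqcap$ is maximum. The last construct binds $y$, and its value at $x=a$ is $\sum_b r_a(b)\varphi(b)$.

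The *concepts* of $\mathcal{ALC}(\mathsf P)$ are built from $q$ and $A$ by $\ominus q,\neg,\sqcap$ and the modality $(\mathsf PC)(x)=x\mathsf P\lceil y:C(y)\rceil$. A *sampling formula* is a formula without $\exists$ and $=$. For example,
$$\mathsf{nb}(x)=x\mathsf P\lceil y:1\rceil$$
is the indicator of the non-blocking states.

We allow candidates for an exact characterization to come from a larger language $\mathsf{MSO}^+(\mathsf P)$ of real-valued *expressions*:

$$F::=q\mid A(x)\mid x=y\mid x\in X\mid F+F\mid F\cdot F\mid[F\ge0]\mid\exists x.\,F\mid\exists X.\,F\mid x\mathsf P\lceil y:F\rceil .$$

Here $q\in\mathbb Q$, the variable $X$ ranges over ordinary subsets of $\Delta$, and $x\in X$ and $[F\ge0]$ are two-valued. By induction every expression is bounded, so all suprema and expectations exist. Since $\min(F,G)=G+[G-F\ge0]\cdot(F-G)$, this language contains $\mathsf{FO}(\mathsf P)$. It also defines the Łukasiewicz and Gödel connectives and the modalities 'with probability at least $q$'.

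## 3 Behavioural Distance and Effective Syntax

For a pseudometric $d$, the Wasserstein distance $d^\downarrow(\mu,\mu')$ is the infimum of $\mathbb E_\pi(d)$ over all couplings $\pi$ of $\mu$ and $\mu'$. The zero function has distance $0$ from itself and distance $1$ from every distribution. The *depth-$n$ distances* form the increasing chain

$$d_0=0,\qquad d_{n+1}(a,b)=\max\{|A(a)-A(b)|,\ d_n^\downarrow(r_a,r_b)\}.$$

States of different models are compared in the disjoint union. For larger signatures, the maximum ranges over all atomic concepts and roles.

From now on, $d$ denotes the *behavioural distance* of Wild et al. It is the infimum of those $\epsilon$ for which Duplicator wins the following game from $(a,b,\epsilon)$. She loses if $|A(a)-A(b)|>\epsilon$. Otherwise she wins if $\epsilon=1$ or both states block, and loses if $\epsilon<1$ and exactly one blocks. In the remaining case she picks a coupling $\pi$ of $r_a,r_b$ and a $[0,1]$-valued function $\epsilon'$ with $\mathbb E_\pi(\epsilon')\le\epsilon$. Spoiler then moves to some $(a',b',\epsilon'(a',b'))$ with $\pi(a',b')>0$. Duplicator wins infinite plays.

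We use only two properties of $d$, both shared by $\sup_n d_n$.

* **(D1)** $d_n\le d$ for all $n$.
* **(D2)** Suppose that $a,b$ agree on atomic concepts, and that some coupling of $r_a,r_b$ gives weight at least $p$ to pairs of states generating isomorphic pointed submodels. Then $d(a,b)\le1-p$.

Property (D1) holds because $d_n$ is the distance defined by the $n$-round game [Wild et al., 2019, Lemma 4.1]. For (D2), Duplicator plays the given coupling, with $\epsilon'=0$ on the isomorphic pairs and $\epsilon'=1$ elsewhere. Afterwards she follows the isomorphism.

**Definition 3.1.** An expression $F(x)$ is *non-expansive* on a class of models if $|F(a)-F(b)|\le d(a,b)$ for all states $a,b$ of models in the class. An *effective syntax* for the non-expansive fragment over that class is a recursively enumerable (r.e.) set of non-expansive $\mathsf{FO}(\mathsf P)$-formulae that contains an equivalent of every non-expansive $\mathsf{FO}(\mathsf P)$-formula.

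Wild et al. call non-expansive formulae *bisimulation-invariant*.

**Example 3.2.** The formula $x\mathsf P\lceil y:x\mathsf P\lceil z:\mathsf{nb}(y)\sqcap\neg\mathsf{nb}(z)\rceil\rceil$ has value $t(1-t)$, where $t$ is the probability of a non-blocking successor. It is non-expansive, since $t$ is. Let a root move to a looping state with probability $t$ and to a blocking state otherwise. At this root, every concept is piecewise linear in $t$. So no concept is equivalent to the formula.

Our main result, proved in Section 7, says that such gaps cannot all be filled.

**Theorem 3.3 (No effective syntax).** *Fix a finite signature with at least one atomic concept and one role. Let $\mathcal S$ be an r.e. set of $\mathsf{MSO}^+(\mathsf P)$-expressions $F(x)$, each non-expansive on finite models. Then there is a sampling formula $\varphi(x)$ such that*

1. *$\varphi$ is non-expansive on all models, even wrt. $d_3$;*
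2. *no member of $\mathcal S$ agrees with $\varphi$ on all finite models.*

*Such a $\varphi$ can be computed from an algorithm enumerating $\mathcal S$. In particular, the non-expansive fragment of $\mathsf{FO}(\mathsf P)$ has no effective syntax, over all models or over finite models.*

The theorem applies to every non-expansive modal logic with an r.e. set of formulae and a computable translation into $\mathsf{MSO}^+(\mathsf P)$. It also applies to the set of expressions certified by any sound r.e. proof system for non-expansiveness. So for every such system, there is a non-expansive first-order property none of whose definitions can be certified.

Blocking states can be traded for crisp labels. By a *labelled Markov chain* we mean a model with one role, no blocking states, and two atomic concepts $B,C$ taking values in $\{0,1\}$.

**Theorem 3.4.** *Let $\mathcal S$ be an r.e. set of $\mathsf{MSO}^+(\mathsf P)$-expressions $F(x)$ that are non-expansive on finite labelled Markov chains. Then there is a sampling formula, non-expansive on all labelled Markov chains, with which no member of $\mathcal S$ agrees on all finite ones.*

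## 4 Words as Measures

Fix an instance $\Pi=(g,h)$ of Post's correspondence problem [Post, 1946]. Thus $g,h\colon\Gamma^*\to\Sigma^*$ are non-erasing morphisms, and a *solution* is a word $u\in\Gamma^+$ with $g(u)=h(u)$. We take $\Gamma$ and $\Sigma$ to be disjoint, with union $\{1,\dots,\ell\}$. All constructions below are effective in $\Pi$.

For $f\in\{g,h\}$ and $u\in\Gamma^+$, let $1,\dots,n$ be the positions of the word $u\,f(u)$, and let $l(j)$ be the letter at $j$. Put $\mathrm{par}(j)=j$ for $j\le|u|$, and $\mathrm{par}(j)=i$ if $j$ lies in the factor of $f(u)$ produced by the $i$-th letter of $u$. The structure $M_f(u)$ consists of these positions with their order $\le$, the letter predicates $\Lambda_1,\dots,\Lambda_\ell$, and the symmetric closure $E$ of the graph of $\mathrm{par}$. Each of the two resulting classes of structures is tame:

**Lemma 4.1.** *Let $f\in\{g,h\}$.*

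1. *One can compute an equality-free first-order sentence $\alpha_f$ whose finite models are exactly the structures in which $\le$ is a total preorder, $\le\cap\ge$ is a congruence, and the quotient is isomorphic to some $M_f(u)$.*
2. *It is decidable whether a given monadic second-order (MSO) sentence holds in all $M_f(u)$.*

We next express these sentences by integrals. In this section, a *measure* is a discrete measure on $[0,1]$ of mass at most $1$. We write $\langle s\rangle$ for the point mass at $s$, put $t^+=\max(t,0)$, and use the norm

$$\|\zeta-\zeta'\|=\sup\Big\{\Big|\int G\,d(\zeta-\zeta')\Big| : |G|\le1,\ G\text{ is 1-Lipschitz}\Big\}.$$

*Terms* have variables $s$ ranging over $[0,1]$, a parameter $\delta\in[0,\frac12]$, and two measure parameters $\zeta,\xi$:

$$T::=q\mid s\mid T+T\mid -T\mid\max(T,T)\mid\delta\cdot T\mid\int T\,d\zeta(s)\mid\int T\,d\xi(s)\qquad(q\in\mathbb Q).$$

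By induction, every term is bounded and Lipschitz in its variables and parameters, with computable constants.

Put $\gamma_i=i/(\ell+1)$ for $1\le i\le\ell$, and $\mathrm{pos}(s)=\min_i|s-\gamma_i|$. A point near $\gamma_i$ will carry the letter $i$, and its offset from $\gamma_i$ will identify its position. Define

$$\begin{aligned}
T_{\le}(s,t)&=\mathrm{pos}(s)-\mathrm{pos}(t)+\delta,\\
T_{\Lambda_i}(s)&=\tfrac1{2\ell+2}-|s-\gamma_i|,\\
T_E(s,t)&=2\int\big(\delta-|v-\mathrm{pos}(s)-\mathrm{pos}(t)|\big)^+d\xi(v)-\delta^2 .
\end{aligned}$$

For $\delta>0$, call $\zeta$ *coarse* if all its atoms have mass at least $\delta^2$. In that case, let $\mathfrak M(\delta,\zeta,\xi)$ be the finite, possibly empty, structure on the atoms of $\zeta$ in which a relation $R$ holds where $T_R>0$. Its order and letter predicates do not depend on $\xi$.

**Lemma 4.2.** *For each equality-free first-order sentence $\alpha$, one can compute a term $T_\alpha\ge0$ and an integer $e(\alpha)\ge2$ such that, for $\delta>0$ and coarse $\zeta$:*

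1. *if $\alpha$ fails in $\mathfrak M(\delta,\zeta,\xi)$, then $T_\alpha=0$;*
2. *if $\alpha$ holds there, and $|T_R|\ge\delta^2$ on all tuples of atoms of $\zeta$ for all $R$, then $T_\alpha\ge\delta^{e(\alpha)}$.*

Approximate coarseness is enforced by the term

$$\begin{aligned}
N={}&\iint\min\{|s-t|,(\delta-|s-t|)^+\}\,d\zeta(s)\,d\zeta(t)\\
&+\int\Big(\delta^2-\int(\delta-|s-t|)^+d\zeta(t)\Big)^+d\zeta(s).
\end{aligned}$$

**Lemma 4.3.** *If $0<\rho\le\delta^2/14$ and $N(\delta,\zeta)\le\rho^5$, then $\|\zeta-\zeta^*\|\le5\rho$ for some coarse $\zeta^*$.*

With $e=\max(e(\alpha_g),e(\alpha_h))$, we define the *defects*

$$D_f(\delta,\zeta,\xi)=N+(\delta^e-T_{\alpha_f})^+\qquad(f\in\{g,h\}).$$

We now describe the measures on which they are meant to vanish. Let $M=M_f(u)$ have $n$ positions. A vector $\bar\varepsilon=(\varepsilon_1,\dots,\varepsilon_{n+1})$ of positive reals is *$K$-fast* if $\varepsilon_1\le1/K$ and $\varepsilon_{j+1}\le\varepsilon_j^K$ for all $j\le n$. A statement holds for *sufficiently fast* $\bar\varepsilon$ if it holds for all $K$-fast vectors, for some $K\ge2$ that may depend on $M$. Put

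$$p=\tfrac12-\varepsilon_{n+1},\qquad w_j^t=\varepsilon_j\ \ (2\le j\le n),\qquad w_1^t=t-\sum_{j=2}^n\varepsilon_j,$$

$$\zeta_M=\sum_{j=1}^n w_j^p\,\langle\gamma_{l(j)}+\varepsilon_j\rangle,\qquad \xi_M^t=\sum_{j=1}^n w_j^t\,\langle\varepsilon_j+\varepsilon_{\mathrm{par}(j)}\rangle .$$

Thus $\zeta_M$ records only the word $u\,f(u)$, while $\xi_M^t$ records $E$. Here and later, a number $p\in[0,1]$ determines

$$\vartheta(p)=p(1-p),\qquad\delta(p)=\vartheta(p)\,(1-4\vartheta(p))\in[0,\tfrac1{16}].\tag{1}$$

For $p=\frac12-\varepsilon_{n+1}$, this gives $0<\delta(p)\le\varepsilon_{n+1}^2$.

**Lemma 4.4.** *One can compute an integer $c\ge1$ with the following properties.*

1. *Suppose that $0<\delta\le\frac12$, $D_g(\delta,\zeta,\xi)<\delta^c$ and $D_h(\delta,\zeta,\xi')<\delta^c$ for some measures $\zeta,\xi,\xi'$. Then $\Pi$ is solvable.*
2. *Let $M=M_f(u)$, let $\bar\varepsilon$ be sufficiently fast, and let $\delta=\delta(p)$. Then $D_f(\delta,\zeta_M,\xi_M^t)=0$ for $\frac12\le t\le1$, and $D_f(\delta,\zeta_M,0)\ge\delta^c$.*

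*Proof.* Let $L_0$ be a Lipschitz constant of $T_{\alpha_g}$ and $T_{\alpha_h}$ in $\zeta$. Choose $j$ with $2^{j-e}\ge\max(14,5L_0+2)$, and put $c=5j$.

*Item 1.* Put $\rho=\delta^j$. Then $\rho\le\delta^2/14$, $(5L_0+1)\rho<\delta^e$ and $N<\rho^5$. Take $\zeta^*$ from Lemma 4.3. We obtain

$$T_{\alpha_g}(\delta,\zeta^*,\xi)>\delta^e-\rho^5-5L_0\rho>0 .$$

By Lemma 4.2, $\mathfrak M(\delta,\zeta^*,\xi)\models\alpha_g$. Likewise, $\mathfrak M(\delta,\zeta^*,\xi')\models\alpha_h$. These structures have the same universe, order and letters, so $u\,g(u)=u'h(u')$ for some $u,u'\in\Gamma^+$. As $\Gamma$ and $\Sigma$ are disjoint, $u=u'$ is a solution.

*Item 2.* The atoms of $\zeta_M$ have mass at least $\delta$ and mutual distances at least $\delta$, so $N=0$. On these atoms, $\mathrm{pos}$ takes the values $\varepsilon_1>\dots>\varepsilon_n$, which are at least $2\delta$ apart. Hence $T_\le$ and the $T_{\Lambda_i}$ define the order and the letters of $M$, with absolute values at least $\delta^2$.

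The sums $\varepsilon_i+\varepsilon_{i'}$ for distinct multisets $\{i,i'\}$ of positions are at least $\varepsilon_n/2\ge\delta$ apart, and the atoms of $\xi_M^t$ have mass at least $\delta$. So $T_E\ge\delta^2$ on the edges of $M$, and $T_E=-\delta^2$ on all other pairs. Lemma 4.2 now gives $D_f(\delta,\zeta_M,\xi_M^t)=0$.

For $\xi=0$ the decoded relation $E$ is empty. Then $\alpha_f$ fails, and $D_f=\delta^e\ge\delta^c$. ∎

## 5 A Conditionally Non-Expansive Formula

For a state $y$, let $\beta(y)\in\{0,1\}$ indicate that $y$ blocks. Let $\sigma(y)$ and $\omega(y)$ be the $r_y$-weights of the blocking and the non-blocking states, respectively. Then $\beta+\sigma+\omega=1$. Let $\nu_y$ be the image of $r_y$ under $A$. From a distribution $\mu$ on states, we extract

$$p=\mathbb E_\mu(\sigma),\qquad m=\mathbb E_\mu(\omega),\qquad\kappa(y)=\mu(y)\omega(y),$$

$$\zeta=\sum_y\mu(y)\sigma(y)\langle A(y)\rangle,\qquad\xi=\sum_y\mu(y)\beta(y)\langle A(y)\rangle .$$

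The total mass $|\kappa|$ of $\kappa$ is $m$. Intuitively, $\zeta$ stores a word, $\xi$ stores evidence that the word has the form $u\,g(u)$, and each state $y$ in the support of $\kappa$ stores in $\nu_y$ evidence that it has the form $u\,h(u)$.

Let $L$ be an integer Lipschitz constant of $D_g$ in $\xi$. Choose $c'$ with $2^{c'}\ge L+1$, and put $\lambda=\delta^{c+c'}$ and $\tau=\lambda\delta^c$. For $\delta\in[0,\frac12]$, we then have

$$L\lambda+\tau\le\delta^c.\tag{2}$$

Define

$$\begin{aligned}
J(\delta,\zeta,\kappa)&=\sum_y\kappa(y)\,D_h(\delta,\zeta,\nu_y),\\
U(\delta,\zeta,\xi,\kappa)&=\min\Big\{\big(D_g(\delta,\zeta,\xi)-L\min(|\kappa|,\lambda)\big)^+,\ \big(\tau-J(\delta,\zeta,\kappa)\big)^+\Big\},\\
V_k(p,\zeta,\xi,\kappa)&=p\,\vartheta(p)^k\,U(\delta(p),\zeta,\xi,\kappa).
\end{aligned}$$

In these three functions the arguments may vary independently, with $\kappa$ ranging over discrete measures on states of mass at most $1$. Finally, using the data extracted from $\mu$, put

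$$\Phi_k(\mu)=m+\tfrac p2+V_k(p,\zeta,\xi,\kappa).$$

Although $\mathsf{FO}(\mathsf P)$ has no addition, the factor $\vartheta(p)^k$ makes this function definable.

**Lemma 5.1.** *One can compute $k_0$, and for each $k\ge k_0$ a sampling formula $\varphi_k(x)$, such that $\varphi_k(a)=\Phi_k(r_a)$ for non-blocking $a$, and $\varphi_k(a)=0$ for blocking $a$.*

For large $k$, the summand $V_k$ is a small perturbation of $m+p/2$. It endangers non-expansiveness only when mass moves from $\xi$ to $\kappa$, because $m$ then already grows as fast as the distance permits. Such a move destroys the evidence for $g$ while creating evidence for $h$. The two entries of $U$ are arranged so that the second takes over before the first has lost its information.

**Lemma 5.2 (Handover).** *Let $\Pi$ be unsolvable. If $\kappa\le\kappa'$ and $\|\xi'-\xi\|\le|\kappa'|-|\kappa|$, then*
$$U(\delta,\zeta,\xi',\kappa')\le U(\delta,\zeta,\xi,\kappa).$$

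*Proof.* For $\delta=0$ we have $U=0$, so let $\delta>0$. We claim that, for all arguments,

$$|\kappa|\ge\lambda\quad\Longrightarrow\quad U=(\tau-J)^+.\tag{3}$$

If $D_g(\delta,\zeta,\xi)\ge\delta^c$, then the first entry of the minimum is at least $\tau$ by (2), and the claim follows since $J\ge0$. Otherwise, Lemma 4.4(1) and unsolvability give $D_h(\delta,\zeta,\nu_y)\ge\delta^c$ for every $y$. Then $J\ge\lambda\delta^c=\tau$, so both $U$ and $(\tau-J)^+$ vanish. This proves (3).

By subdividing the line segment from $(\xi,\kappa)$ to $(\xi',\kappa')$, we may assume that $|\kappa'|\le\lambda$ or $|\kappa|\ge\lambda$. Since $D_h\ge0$, the second entry of $U$ does not increase. If $|\kappa|\ge\lambda$, this suffices by (3). If $|\kappa'|\le\lambda$, then the first entry does not increase either, by the choice of $L$. ∎

**Lemma 5.3.** *One can compute $k\ge k_0$ such that, if $\Pi$ is unsolvable, then $\varphi_k$ is non-expansive wrt. $d_3$ on all models.*

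*Proof.* The functions $A$ and $\beta$ are non-expansive wrt. $d_1$. Hence $A,\beta,\sigma,\omega$ are non-expansive wrt. $d_2$, and $\|\nu_y-\nu_{y'}\|\le d_2(y,y')$. Define $\|\kappa-\kappa'\|$ as in Section 4, using test functions on states that are bounded by $1$ and non-expansive wrt. $d_2$. Then $U$ is bounded and Lipschitz in its four arguments, with computable constants that do not depend on the model.

On $[0,1]$, the function $p\,\vartheta(p)^k$ and its derivative are bounded by $(4k+1)4^{-k}$. So we can compute $k\ge k_0$ such that $V=V_k$ satisfies

$$|V(p,\zeta,\xi,\kappa)-V(p',\zeta',\xi',\kappa')|\le\tfrac1{14}\big(|p-p'|+\|\zeta-\zeta'\|+\|\xi-\xi'\|+\|\kappa-\kappa'\|\big).\tag{4}$$

Suppose that the two tuples are extracted from distributions having a coupling of $d_2$-cost $W$. Then $|p-p'|\le W$. Each of the three norms is at most $2W$, since a product of two non-expansive functions bounded by $1$ is 2-Lipschitz. So the two values of $V$ differ by at most $W/2$.

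Write $\Phi=\Phi_k$. Let $\pi$ be a coupling of $\mu$ and $\mu'$, with cost $W=\mathbb E_\pi(d_2)$. We show that $\Phi(\mu')-\Phi(\mu)\le W$.

Let $\pi_0$ be the restriction of $\pi$ to pairs whose first state blocks and whose second state does not. Let $s$ be its mass and $\mu_-,\mu_+$ its marginals, and put
$$\mu''=\mu-\mu_-+\mu_+ .$$
All pairs in the support of $\pi_0$ have distance $1$.

*From $\mu''$ to $\mu'$.* Replace $\pi_0$ in $\pi$ by the diagonal coupling of $\mu_+$. The result couples $\mu''$ with $\mu'$ at cost $W-s$, and moves no mass from blocking to non-blocking states. So the non-blocking mass $m+p$ does not increase. Since $\Phi=(m+p)-p/2+V$, we get

$$\Phi(\mu')-\Phi(\mu'')\le\tfrac12(W-s)+\tfrac12(W-s)=W-s .$$

*From $\mu$ to $\mu''$.* The increments $\Delta p=p''-p$ and $\Delta m=m''-m$ are non-negative and sum to $s$. Moreover, $\kappa\le\kappa''$, $\|\zeta''-\zeta\|\le\Delta p$ and $\|\xi''-\xi\|\le s$. Choose $\xi^\circ$ on the segment from $\xi$ to $\xi''$ with $\|\xi^\circ-\xi\|\le\Delta m$ and $\|\xi''-\xi^\circ\|\le\Delta p$. By (4) and Lemma 5.2,

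$$V(p'',\zeta'',\xi'',\kappa'')\le V(p,\zeta,\xi^\circ,\kappa'')+\tfrac3{14}\Delta p\le V(p,\zeta,\xi,\kappa)+\tfrac3{14}\Delta p .$$

Hence $\Phi(\mu'')-\Phi(\mu)\le\Delta m+\frac12\Delta p+\frac3{14}\Delta p\le s$.

The two estimates add up to $W$. By symmetry, $|\varphi_k(a)-\varphi_k(b)|\le d_2^\downarrow(r_a,r_b)\le d_3(a,b)$ for non-blocking $a,b$. If both states block, then both values are $0$. If exactly one blocks, then $d_3(a,b)=1$. ∎

We fix this $k$, whose computation does not depend on whether $\Pi$ is solvable, and write $\varphi_\Pi=\varphi_k$.

**Definition 5.4 (Witness models).** Let $M=M_f(u)$, and take $n$, a sufficiently fast $\bar\varepsilon$, $p$ and the weights $w^t_j$ as in Section 4. The models $\mathcal I(M,\bar\varepsilon)$ and $\mathcal J(M,\bar\varepsilon)$ both have a root, a blocking state $\bot$, and states $y_j,z_j$ for $1\le j\le n$. We put

$$A(z_j)=\gamma_{l(j)}+\varepsilon_j,\qquad A(y_j)=\varepsilon_j+\varepsilon_{\mathrm{par}(j)},$$

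and $A=0$ on all other states. The root moves to $z_j$ with probability $w_j^p$, and $z_j$ moves to $\bot$ with probability $1$. The remaining transitions are as follows.

* In $\mathcal I(M,\bar\varepsilon)$, the root moves to $y_j$ with probability $w_j^{1-p}$, and $y_j$ blocks.
* In $\mathcal J(M,\bar\varepsilon)$, the root moves with probability $1-p$ to an additional state $b$. This state moves to $y_j$ with probability $w_j^1$, and $y_j$ moves to $\bot$ with probability $1$.

**Lemma 5.5.** *Let $u$ solve $\Pi$, and let $\bar\varepsilon$ be sufficiently fast. Then the roots $a$ of $\mathcal I(M_g(u),\bar\varepsilon)$ and $a'$ of $\mathcal J(M_h(u),\bar\varepsilon)$ satisfy*
$$\varphi_\Pi(a')-\varphi_\Pi(a)>1-p\ge d(a,a').$$

*Proof.* The two structures carry the same word, so the states $z_j$ and their weights match. Thus (D2) gives $d(a,a')\le1-p$. Both roots yield the same $p$ and the same $\zeta=\zeta_{M_g(u)}=\zeta_{M_h(u)}$.

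At $a$ we have $\xi=\xi_{M_g(u)}^{1-p}$ and $\kappa=0$. By Lemma 4.4(2), $D_g=0$. So $U=0$ and $\varphi_\Pi(a)=p/2$.

At $a'$ we have $\xi=0$, $\kappa=(1-p)\langle b\rangle$ and $\nu_b=\xi^1_{M_h(u)}$. The same lemma gives $J=0$ and $D_g\ge\delta^c$, so $U=\tau>0$ by (2). Hence $\varphi_\Pi(a')=(1-p)+p/2+p\,\vartheta(p)^k\tau$. ∎

## 6 Decidability on Witness Models

Expressions can form sums of unbounded length and multiply them. On witness models, however, the separation of scales prevents them from seeing more than the MSO theory of the encoded structure.

**Lemma 6.1.** *Let $f\in\{g,h\}$ and $\mathcal K\in\{\mathcal I,\mathcal J\}$. From an expression $F(x)$, one can compute an MSO sentence $Z_F^{\mathcal K}$ such that, for every $M=M_f(u)$ and all sufficiently fast $\bar\varepsilon$,*

$$M\models Z_F^{\mathcal K}\iff F\text{ has value }0\text{ at the root of }\mathcal K(M,\bar\varepsilon).$$

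*Proof sketch* (full proof in the appendix). The value of each subexpression is a polynomial in $\bar\varepsilon$. Its degree and its set of possible coefficients are bounded independently of $M$, and the coefficients are MSO-definable. Expectations preserve this property because each monomial contains only boundedly many variables. Comparisons are decided by dominant monomials. ∎

**Definition 6.2.** An expression $F(x)$ *matches* $\Pi$ if $Z^{\mathcal I}_{F-\varphi_\Pi}$ holds in all $M_g(u)$, and $Z^{\mathcal J}_{F-\varphi_\Pi}$ holds in all $M_h(u)$.

**Lemma 6.3.**

1. *It is decidable, given $F$ and $\Pi$, whether $F$ matches $\Pi$.*
2. *If $F$ agrees with $\varphi_\Pi$ on all finite models, then $F$ matches $\Pi$.*
3. *If $F$ matches $\Pi$ and is non-expansive on finite models, then $\Pi$ is unsolvable.*

*Proof.* Item 1 follows from Lemma 4.1(2), and Item 2 from Lemma 6.1. For Item 3, suppose that $u$ is a solution. Choose $\bar\varepsilon$ fast enough for Lemma 5.5, and for Lemma 6.1 applied to $F-\varphi_\Pi$ on both $M_g(u)$ and $M_h(u)$. Then $F$ agrees with $\varphi_\Pi$ at the roots $a,a'$ from Lemma 5.5. So $F(a')-F(a)>d(a,a')$, although both models are finite. ∎

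## 7 Proof of the Main Result

*Proof of Theorem 3.3.* First take the signature $\{A,r\}$. Let $\mathcal W$ be the set of instances matched by some member of $\mathcal S$. By Lemma 6.3, $\mathcal W$ is r.e. and contains only unsolvable instances.

The standard reduction assigns to each Turing machine an instance with non-erasing morphisms that is solvable iff the machine halts. By the recursion theorem, we can compute a machine that constructs its own instance $\Pi$ and halts iff $\Pi$ is enumerated into $\mathcal W$. If it halted, $\Pi$ would be a solvable member of $\mathcal W$. So it does not halt. Therefore $\Pi$ is unsolvable and $\Pi\notin\mathcal W$.

By Lemma 5.3 and (D1), the sampling formula $\varphi_\Pi$ satisfies Item 1 of the theorem. By Lemma 6.3(2), it satisfies Item 2.

For a larger signature, we use the same formulae $\varphi_\Pi$. Additional symbols can only increase $d_3$, so Lemma 5.3 remains valid. In the witness models, we interpret all additional symbols as zero. On such models, every expression reduces effectively to one over $\{A,r\}$, and distances are unchanged. The argument above then applies. ∎

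Theorem 3.4 follows by a translation given in the appendix.

**Remark 7.1.** Some restriction on the language of $\mathcal S$ is necessary. The envelope $a\mapsto\inf_b(\varphi(b)+d(a,b))$, with $b$ ranging over the states of all models, is always non-expansive, and it equals $\varphi$ if $\varphi$ is non-expansive [McShane, 1934]. Declaring this to be the meaning of $\varphi$ gives an artificial non-expansive language that contains the whole fragment. By Theorem 3.3, that language has no computable translation into $\mathsf{MSO}^+(\mathsf P)$.

## 8 Conclusions

Up to arbitrarily small error, the non-expansive fragment of $\mathsf{FO}(\mathsf P)$ is generated by a single modality. We have shown that, given an atomic concept and a role, no r.e. set of non-expansive expressions of $\mathsf{MSO}^+(\mathsf P)$ covers it exactly. This answers the exactness question of Wild et al. in the negative, both for $\mathcal{ALC}(\mathsf P)$ and for every non-expansive replacement that translates effectively into that language.

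Our proof uses a crisp distinction between states, supplied by blocking or by a label. It leaves open the case where all states are non-blocking and all atomic concepts range over $[0,1]$. It also relies on the exact Lipschitz constant. We do not know whether the formulae that are merely invariant under two-valued probabilistic bisimilarity have an effective syntax.

## References

- N. Alechina and Y. Gurevich. Syntax vs. semantics on finite structures. In *Structures in Logic and Computer Science*, Springer, 1997.
- Y. Bar-Hillel, M. Perles and E. Shamir. On formal properties of simple phrase structure grammars. *Z. Phonetik Sprachwiss. Kommunikationsforsch.* 14, 1961.
- J. van Benthem. *Modal Correspondence Theory*. PhD thesis, University of Amsterdam, 1976.
- J. van Benthem, B. ten Cate and X. Yang. When do modal definability and preservation theorems transfer to the finite? arXiv:2603.12171, 2026.
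- F. van Breugel and J. Worrell. A behavioural pseudometric for probabilistic transition systems. *Theor. Comput. Sci.* 331, 2005.
- J. R. Büchi. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.* 6, 1960.
- J. Desharnais, V. Gupta, R. Jagadeesan and P. Panangaden. Metrics for labeled Markov systems. In *CONCUR*, 1999.
- H. Friedman and C. Miller. Expansions of o-minimal structures by fast sequences. *J. Symb. Log.* 70, 2005.
- H. Hatami and S. Norin. Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.* 24, 2011.
- E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.
- J. von Neumann. Various techniques used in connection with random digits. *NBS Appl. Math. Ser.* 12, 1951.
- M. Otto. Bisimulation invariance and finite models. In *Logic Colloquium '02*, 2006.
- E. Post. A variant of a recursively unsolvable problem. *Bull. Amer. Math. Soc.* 52, 1946.
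- E. Rosen. Modal logic over finite structures. *J. Logic Lang. Inf.* 6, 1997.
- A. Stolboushkin and M. Taitslin. Finite queries do not have effective syntax. In *PODS*, 1995.
- P. Wild and L. Schröder. A quantified coalgebraic van Benthem theorem. In *FoSSaCS*, 2021.
- P. Wild, L. Schröder, D. Pattinson and B. König. A van Benthem theorem for fuzzy modal logic. In *LICS*, 2018.
- P. Wild, L. Schröder, D. Pattinson and B. König. A modal characterization theorem for a probabilistic fuzzy description logic. In *IJCAI*, 2019. arXiv:1906.00784.

## A Appendix: Omitted Proofs

### Proof of Lemma 4.1

*Item 1.* The sentence states that $\le$ is a total preorder and that $\le\cap\ge$ is a congruence. Using this congruence in place of equality, it further states the following.

* Every position has exactly one letter, and the $\Gamma$-positions form a non-empty initial segment.
* $E$ is symmetric, restricts to the identity on $\Gamma$-positions, and is empty on $\Sigma$-positions.
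* Every $\Sigma$-position has exactly one neighbour, which depends monotonically on the position.
* The $\Sigma$-neighbours of a position with letter $i\in\Gamma$, read in order, spell $f(i)$.

*Item 2.* The words $u_1f(u_1)\cdots u_{|u|}f(u_{|u|})$, for $u\in\Gamma^+$, form a regular language. The structure $M_f(u)$ is uniformly first-order interpretable in this word. The new order puts the $\Gamma$-positions first and otherwise keeps the old order, and $\mathrm{par}(j)$ is the last $\Gamma$-position at or before $j$ in the old order. MSO sentences on words translate effectively into finite automata [Büchi, 1960]. So the question reduces to an inclusion of regular languages. ∎

### Proof of Lemma 4.2

We treat formulae with free variables, in negation normal form. For literals, put $T_{R(\bar s)}=(T_R(\bar s))^+$ and $T_{\neg R(\bar s)}=(-T_R(\bar s))^+$, with exponent $2$. Translate conjunction by $\min$ and disjunction by $\max$, taking the larger exponent. For quantifiers, use the exponent $e(\alpha)+2$ and put

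$$T_{\exists s\,\alpha}=\int T_\alpha\,d\zeta(s),\qquad T_{\forall s\,\alpha}=\Big(\delta^{e(\alpha)+2}-\int(\delta^{e(\alpha)}-T_\alpha)^+d\zeta(s)\Big)^+ .$$

We prove both claims by induction, for all assignments of atoms of $\zeta$ to the free variables. Literals and connectives are immediate.

If $\exists s\,\alpha$ fails, then the integrand vanishes on all atoms. If it holds, then under the hypothesis of Item 2 a witness contributes at least $\delta^2\delta^{e(\alpha)}$.

If $\forall s\,\alpha$ fails, then a counterexample contributes at least $\delta^2\delta^{e(\alpha)}$ to the integral, so the term vanishes. If it holds, then under the hypothesis of Item 2 the integral vanishes. ∎

### Proof of Lemma 4.3

Partition $[0,1]$ into at most $2/\rho$ intervals of length at most $\rho$. Let $G$ be the union of the intervals of $\zeta$-mass at least $\rho^2$. Its complement has mass at most $2\rho$.

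The function $\psi(s,t)=\min\{|s-t|,(\delta-|s-t|)^+\}$ is non-negative and 1-Lipschitz in each variable. For $s,t\in G$, integration over their two intervals gives $\rho^4(\psi(s,t)-2\rho)\le N\le\rho^5$. Thus $\psi(s,t)\le3\rho$, that is,

$$|s-t|\le3\rho\quad\text{or}\quad|s-t|\ge\delta-3\rho .$$

Since $\delta>9\rho$, the first alternative defines an equivalence relation on $G$. Its classes are unions of intervals of the partition.

The function $H(s)=\int(\delta-|s-t|)^+d\zeta(t)$ is 1-Lipschitz. For $s\in G$, the second summand of $N$ therefore gives $\rho^2(\delta^2-H(s)-\rho)\le\rho^5$, so $H(s)\ge\delta^2-2\rho$. Let $Y$ be the class of $s$. Splitting the integral over $Y$, $G\setminus Y$ and the complement of $G$ gives $H(s)\le\delta\,\zeta(Y)+3\rho+2\rho$. Hence

$$\zeta(Y)\ge\delta-7\rho/\delta\ge\delta/2\ge\delta^2 .$$

Obtain $\zeta^*$ by moving the mass of each class to one of its points and discarding the mass outside $G$. Then $\zeta^*$ is coarse, and $\|\zeta-\zeta^*\|\le3\rho+2\rho$. ∎

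### Proof of Lemma 5.1

For two-valued $\psi$, put $\mathsf{if}(\psi,\chi,\chi')=(\psi\sqcap\chi)\sqcup(\neg\psi\sqcap\chi')$. With $z$ fresh, put

$$\mathsf{sel}_y(\chi_1,\chi_2,\chi_3)=x\mathsf P\big\lceil y:\mathsf{if}\big(\mathsf{nb}(y),\ y\mathsf P\lceil z:\mathsf{if}(\mathsf{nb}(z),\chi_3,\chi_2)\rceil,\ \chi_1\big)\big\rceil .$$

Its value is $\sum_y r_x(y)\big(\beta(y)\chi_1+\sigma(y)\chi_2+\omega(y)\chi_3\big)$.

We never bind $x$, and until the last step we assume that $x$ is non-blocking. Let $p,\zeta,\xi,\kappa$ be extracted from $r_x$, and let $\vartheta=\vartheta(p)$. For fresh $y$, the formula $\mathsf{mix}(\chi,\chi')=\mathsf{sel}_y(\chi',\chi,\chi')$ has value $p\chi+(1-p)\chi'$. Consequently,

$$\mathsf{add}(\chi,\chi')=\mathsf{mix}\big(\mathsf{mix}(\tfrac12,\chi),\mathsf{mix}(\chi',\tfrac12)\big)$$

has value $\frac12+\vartheta\big((\chi-\frac12)+(\chi'-\frac12)\big)$.

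Say that a sampling formula *represents* a real-valued function $G(x,\bar y)$ of states *with exponent $k$* if its value is $\frac12+\vartheta^kG$ in all models. Applying $\mathsf{add}(\cdot,\frac12)$ raises the exponent by one, so we can always equalize exponents. We obtain the following effective closure properties.

* Rational constants in $[-\frac12,\frac12]$ and the function $A(y)-\frac12$ are represented with exponent $0$.
* The operations $\mathsf{add}$, $\neg$ and $\sqcup$ give sums, negatives and maxima. In particular, all rational constants and $A(y)$ are representable.
* Applying $\mathsf{sel}_y$ with two arguments equal to $\frac12$ gives summation over $y$ against $r_x\beta$, $r_x\sigma$ or $r_x\omega$. Substituting $A(y)$ for a real variable, this covers integration against $\xi$ and $\zeta$. It also covers summation against $\kappa$.
* Summation against $r_x\sigma$ over a fresh variable is multiplication by $p$. By (1), $\delta(p)$ is an integer polynomial in $p$, so multiplication by $\delta(p)$ is available.
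* The formula $\mathsf{if}(\mathsf{nb}(y),y\mathsf P\lceil z:\chi\rceil,\frac12)$ gives summation over $z$ against $r_y$, and hence integration against $\nu_y$.

These operations generate $U(\delta(p),\zeta,\xi,\kappa)$. So for some computable $k_0$ and every $k\ge k_0$, we obtain a formula $\chi_k(x)$ representing it with exponent $k$.

Put $\varphi_k=\mathsf{sel}_y(0,\chi_k,1)$. Its value is $m+p(\frac12+\vartheta^kU)$ at non-blocking states, and $0$ at blocking states. ∎

### Proof of Lemma 6.1

Let $\widehat M$ extend $M$ by a last index $n+1$ and by the states of $\mathcal K(M,\bar\varepsilon)$. It has predicates for the kinds of states, and a relation linking $y_j$ and $z_j$ to $j$. It does not depend on $\bar\varepsilon$, and consists of a fixed number of copies of the positions and a fixed number of further points. So MSO sentences about $\widehat M$ translate effectively into MSO sentences about $M$, and we may work in $\widehat M$. The map $\mathrm{par}$ is definable, as $\mathrm{par}(j)$ is the least $E$-neighbour of $j$.

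Let $\bar v$ be a tuple of element and set variables. A *definable polynomial* assigns to every $M$ and every value of $\bar v$ a polynomial $Q(\bar v)\in\mathbb Q[\varepsilon_1,\dots,\varepsilon_{n+1}]$. It is specified by the following data, all independent of $M$:

* a bound $b_0$ on the degree;
* a finite set of rationals containing $0$ and all coefficients;
* for each $t\le b_0$ and each $q$ in this set, an MSO formula in $i_1,\dots,i_t,\bar v$ stating that the coefficient of $\varepsilon_{i_1}\cdots\varepsilon_{i_t}$ in $Q(\bar v)$ is $q$.

*Closure properties.* Definable polynomials are effectively closed under sums, MSO-definable case distinctions, and substitution of definable elements for variables. They are also closed under products. Indeed, a monomial of degree $t$ has at most $2^t$ factorizations into two monomials, and these can be listed from the equality pattern of its indices.

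Moreover, if $Q(j,\bar v)$ is definable, then so is

$$\sum_{j=2}^n\varepsilon_j\,Q(j,\bar v).\tag{5}$$

The coefficient of a monomial $\mathfrak m$ in (5) is the sum of the coefficients of $\mathfrak m/\varepsilon_j$ in $Q(j,\bar v)$, over those $j\in\{2,\dots,n\}$ for which $\varepsilon_j$ divides $\mathfrak m$. Only monomials of degree at most $b_0+1$ occur, so there are at most $b_0+1$ summands. The coefficient thus ranges over a fixed finite set and is MSO-definable.

*Signs.* Let $\mathfrak m\ne\mathfrak m'$ be monomials of degree at most $b_0$, and let $j$ be the largest index at which their exponents differ. Say that $\mathfrak m$ *dominates* $\mathfrak m'$ if it has the smaller exponent at $j$. This is a linear order, first-order definable on index tuples.

If $\mathfrak m$ dominates $\mathfrak m'$, then $\mathfrak m'/\mathfrak m$ is at most $\varepsilon_1$ when $j=1$, and at most $\varepsilon_j/\varepsilon_{j-1}^{b_0}$ when $j>1$. For $K$-fast vectors with $K>b_0$, both bounds are at most $1/K$. So for sufficiently fast $\bar\varepsilon$, a non-zero polynomial has the sign of its dominant non-zero coefficient. We call this its *eventual sign*. The eventual sign of a definable polynomial is MSO-definable.

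*Induction.* For each expression $F(\bar v)$, we construct a definable polynomial $Q_F$ such that, for every $M$ and all sufficiently fast $\bar\varepsilon$, the value of $F(\bar v)$ in $\mathcal K(M,\bar\varepsilon)$ is $Q_F(\bar v)(\bar\varepsilon)$. For fixed $M$ there are only finitely many assignments to $\bar v$, so one $K$ serves for all of them.

* Atomic expressions are immediate from Definition 5.4. Sums and products are covered above.
* For $[F\ge0]$, distinguish cases according to the eventual sign of $Q_F$.
* For $\exists x.\,F$ and $\exists X.\,F$, the finitely many candidate polynomials are linearly ordered by the eventual signs of their differences, and we take the greatest. It has coefficient $q$ at a given monomial iff some candidate that is eventually at least as large as all candidates has this coefficient. This is an MSO condition.
* For $x\mathsf P\lceil y:F\rceil$, distinguish cases according to the kind of state denoted by $x$. Its successor distribution is a sum of at most two parts. Each part has a total mass $t\in\{1,\frac12-\varepsilon_{n+1},\frac12+\varepsilon_{n+1}\}$. It is either concentrated on one definable state, or has weights $w_j^t$ on the states $y_j$ or on the states $z_j$. The first case is a product. In the second case, let $Q(j)$ be $Q_F$ at the $j$-th of these states. The contribution is
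$$t\,Q(1)+\sum_{j=2}^n\varepsilon_j\big(Q(j)-Q(1)\big),$$
which is definable by (5).

Finally, let $Z_F^{\mathcal K}$ state that all coefficients of $Q_F$ at the root vanish. If it holds, then the value of $F$ at the root is zero for sufficiently fast $\bar\varepsilon$. If it fails, then the eventual sign is non-zero, and so is that value. ∎

### Proof of Theorem 3.4

*From chains to models.* Given a labelled Markov chain $\mathcal L$, let $\mathcal L^\flat$ be the model on the same states obtained as follows. Put $A(s)=\mathbb E_{r_s}(C)$, and then make all $B$-states blocking. Given a sampling formula $\varphi$, obtain $\varphi^\flat$ by translating $A(v)$ as $v\mathsf P\lceil w:C(w)\rceil$, and $v\mathsf P\lceil w:\chi\rceil$ as $\neg B(v)\sqcap v\mathsf P\lceil w:\chi^\flat\rceil$. Then $\varphi^\flat$ has the same values in $\mathcal L$ as $\varphi$ has in $\mathcal L^\flat$.

The depth-$n$ distances $d_n^\flat$ of $\mathcal L^\flat$ satisfy $d_n^\flat\le d_{n+1}$, by induction on $n$. For the inductive step, note first that $|A(s)-A(t)|\le d_2(s,t)$. If $s,t$ differ on $B$, then $d_{n+2}(s,t)=1$. If both satisfy $B$, then their successor distance in $\mathcal L^\flat$ is $0$. If neither does, then the inductive hypothesis applies to their successors. By Lemma 5.3 and (D1), $\varphi_\Pi^\flat$ is therefore non-expansive on all labelled Markov chains whenever $\Pi$ is unsolvable.

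*From models to chains.* Given a model $\mathcal K$, put $\tilde r_s=r_s$ for non-blocking $s$, and $\tilde r_s=\langle s\rangle$ otherwise. The chain $\mathcal K^\sharp$ has states $(s,i)$ with $i\in\{0,1\}$. Such a state satisfies $B$ iff $s$ blocks, and satisfies $C$ iff $i=1$. It moves to $(t,1)$ with probability $\tilde r_s(t)A(s)$, and to $(t,0)$ with probability $\tilde r_s(t)(1-A(s))$.

The projection $(\mathcal K^\sharp)^\flat\to\mathcal K$ preserves $A$, blocking and successor distributions. By induction, it preserves the values of sampling formulae. So $\varphi_\Pi^\flat(s,i)=\varphi_\Pi(s)$.

Every expression $F(x)$ over $B,C$ translates effectively into an expression $F^\sharp(x)$ over $A$ whose value at $s$ in $\mathcal K$ is the value of $F$ at $(s,0)$ in $\mathcal K^\sharp$. The translation keeps track of one bit for each element variable and splits each set variable into two. An element quantifier becomes a maximum over the two bits. An expectation at $v$ becomes the sum of two expectations wrt. $\tilde r_v$, multiplied by $A(v)$ and $1-A(v)$, respectively. These expectations are expressible by a case distinction on $\mathsf{nb}(v)$.

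*Conclusion.* Let $\mathcal W$ be the r.e. set of instances matched by $F^\sharp$ for some $F\in\mathcal S$. Suppose that $F^\sharp$ matches a solvable instance. Take the roots $a,a'$ as in the proof of Lemma 6.3. Then $F(a',0)-F(a,0)>1-p$. The states $(a,0)$ and $(a',0)$ have the same labels, and both move to $(z_j,0)$ with probability $w_j^p$. So (D2) bounds their distance by $1-p$, and $F\notin\mathcal S$.

Thus $\mathcal W$ contains only unsolvable instances. As in Section 7, there is an unsolvable $\Pi\notin\mathcal W$. If some $F\in\mathcal S$ agreed with $\varphi_\Pi^\flat$ on all finite labelled Markov chains, then $F^\sharp$ would agree with $\varphi_\Pi$ on all finite models, and would therefore match $\Pi$. Hence $\varphi_\Pi^\flat$ is the required formula. ∎
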